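# Community Detection in Scale-free Networks: A Vertex-by-Vertex Proof of the Low-degree Following Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dinh and Thai proved that their Low-degree Following algorithm, run with a suitable constant degree threshold, reaches modularity at least $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$ on every sufficiently large undirected network with a power-law degree sequence of exponent $\gamma>2$. We give a simpler proof for the same algorithm and the same constant. Before normalization, a vertex of degree $k$ contributes at least $1-\epsilon k$ to the modularity, and the theorem follows by summing over the vertices. No count of labels, truncated series or second moment of the degrees is needed. For the same networks, we also show that the threshold can be removed, and that the constant is best possible for the algorithm without post-optimization.

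**Index Terms**—Modularity, approximation algorithm, community structure, power-law degree sequence.

## 1 Introduction

In a scale-free network, the proportion of vertices of degree $k$ decays like $k^{-\gamma}$. A common way to find communities in such a network is to look for a partition of large Newman–Girvan modularity [2]. On general graphs, maximizing modularity is NP-hard [3], and so is approximating it within any constant factor [4].

A power-law degree sequence makes approximation possible. The main theorem of Dinh and Thai [1, Theorem 1] states that, for $\gamma>2$ and large networks, their linear-time Low-degree Following (LDF) algorithm achieves the factor $\zeta(\gamma)/\zeta(\gamma-1)-\epsilon$. Their proof has four steps:

1. Count the internal edges through the labels that the algorithm assigns.
2. Choose the degree threshold by truncating the series for $\zeta(\gamma)$.
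3. Bound the volume of each community in terms of its leader's degree.
4. Sum the squared volumes by estimating the second moment of the degree sequence.

In this paper, we keep a cruder form of step 3 and replace the other three steps by one inequality at a single vertex. The inequality is affine in the degree, so summing it requires only that the degrees add up to twice the number of edges. The result holds for every graph without isolated vertices. The power law is used only afterwards, to read off the average and maximum degrees.

**Related work.** The algorithm and the main theorem are due to [1]. So is the observation that its communities have small volume because they are shallow trees of low-degree followers. An earlier version [6] analyzes only followers of degree one, also through the second moment, and obtains a smaller constant. Dynamic networks are treated in [7].

Ostroumova Prokhorenkova, Prałat and Raigorodskii [8, Theorem 6] cut a spanning tree recursively to obtain modularity $2/\bar d-o(1)$ in connected graphs of bounded average degree $\bar d$ and sublinear maximum degree. Agdur, Kamčev and Skerman [9] use balanced bisections to obtain $\Omega(\bar d^{-1/2})$ under conditions on the degree sequence. These bounds can exceed the one proved here, but they concern other partitions and give no guarantee for LDF.

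Our ingredients are standard. Bounding the negative term of modularity by the largest volume appears in [8] and in the directed analysis of [1]. Blondel, Jung, Kohli and Shah [10, Lemma 5] add up vertex contributions for two-vertex communities in bounded-degree graphs. Our treatment of high-degree vertices is the pointwise form of Markov's inequality. What we add is their combination into one affine bound, which removes the degree distribution from the analysis of LDF.

**Organization.** Section 2 writes modularity as a sum over vertices. Section 3.1 describes LDF. The complete proof of the main theorem consists of Lemma 1 and Theorem 1 in Section 3.2. The rest of Section 3 gives supplementary results, and Section 4 concludes.

## 2 Maximizing Modularity

Throughout, $G=(V,E)$ is a simple undirected graph without isolated vertices. It has $n$ vertices, $m$ edges, adjacency matrix $(A_{ij})$, degrees $k_i$ and maximum degree $\Delta$. The *volume* of $S\subseteq V$ is $\operatorname{vol}(S)=\sum_{i\in S}k_i$.

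Let $\mathcal C$ be a partition of $V$ into *communities*. Write $C(i)$ for the community of $i$, and $a_i$ for the number of neighbors of $i$ in $C(i)$. The modularity of $\mathcal C$ is

$$
Q(\mathcal C)=\frac1{2m}\sum_{i\in V}\sum_{j\in C(i)}\Big(A_{ij}-\frac{k_ik_j}{2m}\Big)
=\frac1{2m}\sum_{i\in V}\Big(a_i-k_i\,\frac{\operatorname{vol}(C(i))}{2m}\Big). \tag{1}
$$

We call the last summand the *contribution* of $i$. Since $a_i\le k_i$, the maximum modularity $Q_{\rm opt}$ is at most 1. A positive lower bound on $Q(\mathcal C)$ is therefore also an approximation factor.

## 3 Constant Factor Approximation for Scale-free Networks

### 3.1 Low-degree Following (LDF) Algorithm

The algorithm of [1] maintains sets $L$, $M$ and $O$ of *leaders*, *members* and *orbiters*, all initially empty.

> **Algorithm 1. LDF (parameter $d_0\in\mathbb N^+$)**
>
> 1. Visit each vertex $i$ once, in any order. Skip $i$ if $k_i>d_0$ or $i\in L\cup M$. Otherwise:
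>    - If $i$ has a neighbor outside $M$, let $i$ follow any such neighbor $j$. Add $i$ to $M$ and $j$ to $L$.
>    - If all neighbors of $i$ are in $M$, let $i$ follow any one of them. Add $i$ to $O$.
> 2. Return the partition $\mathcal L$ of $V$ into the connected components of the following relation.

A leader never follows anyone. Indeed, when $i$ chooses $j$ as its leader, $j$ is not a member. Nor is it an orbiter, since its neighbor $i$ was not yet a member. If $j$ is visited later, it is skipped. Thus orbiters follow members, members follow leaders, and the chain ends there.

Moreover, a vertex of degree at most $d_0$ either has a follower when it is visited or becomes a follower itself. This gives the only two properties we use.

- **(P1)** Each community is spanned by a rooted tree in $G$ of height at most two, whose non-root vertices have degree at most $d_0$ in $G$.
- **(P2)** Each vertex of degree at most $d_0$ has a neighbor in its own community.

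The algorithm in [1] ends with a post-optimization step. As in [1], we analyze the partition before that step. Our lower bounds survive any post-processing that does not decrease $Q$.

### 3.2 Networks with Power-law Degree Sequences

A $P(\alpha,\gamma)$ *network* [1], [5] is any graph with $n_k=\lfloor e^\alpha/k^\gamma\rfloor$ vertices of degree $k$ for each $k\ge1$. We increase $n_1$ by one if the degree sum would otherwise be odd. No randomness is assumed. Clearly $\Delta\le e^{\alpha/\gamma}$.

Fix $\gamma>2$ and let $\alpha\to\infty$. By dominated convergence, $e^{-\alpha}n\to\zeta(\gamma)$ and $e^{-\alpha}\,2m\to\zeta(\gamma-1)$, where $\zeta(s)=\sum_{k\ge1}k^{-s}$. Hence

$$
\frac n{2m}\to\rho:=\frac{\zeta(\gamma)}{\zeta(\gamma-1)},\qquad \frac\Delta m\to0. \tag{2}
$$

**Lemma 1.** *Let $\mathcal L$ be any output of LDF on a graph without isolated vertices, and let $K$ be the largest volume of a community. Then $K\le(1+d_0^2)\Delta$ and*

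$$
Q(\mathcal L)\ \ge\ \frac n{2m}-\frac1{d_0}-\frac K{2m}. \tag{3}
$$

*Proof.* Consider a tree from (P1). Its root has degree at most $\Delta$, and so at most $\Delta$ children. Each child, together with its own children, accounts for at most $d_0$ vertices, all of degree at most $d_0$. Thus $K\le\Delta+\Delta d_0^2$.

Every vertex satisfies $a_i\ge1-k_i/d_0$. For $k_i\le d_0$ this follows from (P2), and for $k_i>d_0$ the right side is negative. So the contribution of $i$ is at least

$$
1-k_i\Big(\frac1{d_0}+\frac K{2m}\Big).
$$

Summing in (1) and using $\sum_i k_i=2m$ gives (3). ∎

**Theorem 1 (Dinh and Thai [1]).** *Fix $\gamma>2$, $0<\epsilon<\rho$ and an integer $d_0>1/\epsilon$. On every sufficiently large $P(\alpha,\gamma)$ network, every output of LDF satisfies*

$$
Q(\mathcal L)\ \ge\ \frac{\zeta(\gamma)}{\zeta(\gamma-1)}-\epsilon\ \ge\ \Big(\frac{\zeta(\gamma)}{\zeta(\gamma-1)}-\epsilon\Big)Q_{\rm opt}.
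$$

*Proof.* Lemma 1 and (2) give $Q(\mathcal L)\ge\rho-1/d_0-o(1)$, which exceeds $\rho-\epsilon$ for large $\alpha$. The second inequality holds because $Q_{\rm opt}\le1$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

#### 3.2.1 Selection of $d_0$

The condition $d_0>1/\epsilon$ does not involve $\gamma$. Smaller thresholds are handled by using (P2) directly in (1), which gives

$$
2m\,Q(\mathcal L)\ \ge\ n_1+\dots+n_{d_0}-(1+d_0^2)\Delta. \tag{4}
$$

Since $\zeta(\gamma-1)>1$, the conclusion of Theorem 1 therefore also holds for the choice made in [1], namely any fixed $d_0$ with $\sum_{k>d_0}k^{-\gamma}\le\epsilon$.

The proof in [1] also needs $d_0$ to be small compared with $n$. This restriction can be dropped. Put $\tau(t)=\sum_{k>t}k^{1-\gamma}$, which tends to $0$ as $t\to\infty$ when $\gamma>2$.

**Theorem 2.** *Fix $\gamma>2$ and $\epsilon>0$. On every sufficiently large $P(\alpha,\gamma)$ network, and for all $d_0\ge1$ simultaneously, every output of LDF satisfies $Q(\mathcal L)\ge\rho-1/d_0-\epsilon$. In particular, LDF with no degree threshold ($d_0=n$) reaches modularity at least $\rho-o(1)$.*

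*Proof.* A tree of height at most two in $G$ has at most $1+\Delta^2$ vertices. The vertices of $G$ of degree above $t$ have total volume at most $e^\alpha\tau(t)$. Hence, whatever $d_0$ is,

$$
K\le t(1+\Delta^2)+e^\alpha\tau(t).
$$

Fix $t$ with $\tau(t)<\epsilon/2$. Since $\Delta^2\le e^{2\alpha/\gamma}=o(e^\alpha)$ and $2m\ge e^\alpha-1$, we have $K/2m\le\epsilon/2$ for large $\alpha$. Now apply (3) and (2). ∎

#### 3.2.2 Tightness

Our proof credits each vertex with at most one neighbor in its community. In the worst case, this loses nothing asymptotically.

**Theorem 3.** *Fix $\gamma>2$ and $\epsilon>0$. For all sufficiently large $\alpha$, there is a $P(\alpha,\gamma)$ network with $Q_{\rm opt}\ge1-\epsilon$ on which, for every $d_0$, some run of Algorithm 1 (without post-optimization) has $Q(\mathcal L)\le\rho+\epsilon$.*

*Proof.* Fix an integer $t\ge2$ with $\tau(t)<\min(\epsilon,1)/2$. For each $2\le k\le t$, arrange the vertices of prescribed degree $k$ into as many disjoint copies of the complete bipartite graph $K_{k,k}$ as possible.

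Call the unused vertices of prescribed degree at least two *centers*. Their total degree $R$ is at most $2t^3+e^\alpha\tau(t)$, which is less than $n_1$ for large $\alpha$. Join each center to the required number of its own degree-one vertices, forming a star. The remaining degree-one vertices are even in number, because the degree sum is even. Pair them into copies of $K_{1,1}$.

Every component has volume at most $\max(2t^2,2\Delta)=o(m)$. By (1), the partition into components has modularity $1-o(1)$.

Now fix a perfect matching in each copy of $K_{k,k}$. When LDF visits an unlabeled vertex of such a copy with $k\le d_0$, let it follow its partner, which by induction is also unlabeled. The communities inside these copies are then matched pairs, or singletons if $k>d_0$. So $a_i\le1$ for every vertex other than a center, and (1) gives $Q(\mathcal L)\le(n+R)/2m\le\rho+\epsilon$ for large $\alpha$. ∎

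### 3.3 Networks with Low Power-law Exponent

For $1<\gamma\le2$, Dinh and Thai obtain a logarithmic approximation through quadratic programming. Their reduction needs the following estimate [1, Lemma 4], which they prove by separate calculations for $\gamma=2$ and $\gamma<2$. Inequality (4) gives it in one step.

**Lemma 2.** *Fix $\gamma>1$ and let $D=\sum_i k_i^2/(8m^2)$. For $P(\alpha,\gamma)$ networks, $D=o(Q_{\rm opt}/\log n)$ as $\alpha\to\infty$.*

*Proof.* We have $D\le\Delta/(4m)$, while (4) with $d_0=1$ gives $Q_{\rm opt}\ge(n_1-2\Delta)/(2m)$. Thus, for large $\alpha$,

$$
\frac D{Q_{\rm opt}}\le\frac{\Delta}{2(n_1-2\Delta)}=O\big(e^{-\alpha(1-1/\gamma)}\big).
$$

Finally, $n\le\zeta(\gamma)e^\alpha+1$, so $\log n=O(\alpha)$. ∎

### 3.4 General Sparse Networks

Lemma 1 does not mention a power law, so it applies unchanged to other sparse networks.

**Theorem 4.** *Fix $c,\epsilon>0$ and an integer $d_0>1/\epsilon$. Along any sequence of graphs with no isolated vertices, $m\le cn$ and $\Delta=o(m)$, every output of LDF eventually satisfies $Q(\mathcal L)\ge\frac1{2c}-\epsilon$.*

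*Proof.* In Lemma 1 we have $n/2m\ge1/(2c)$ and $K=o(m)$. ∎

Taking $\epsilon=1/(4c^2)$, and hence $d_0>4c^2$, recovers the modularity bound $(2c-1)/(4c^2)$ of [1, Theorem 3].

## 4 Conclusions and Discussions

The LDF guarantee rests on two facts: every low-degree vertex has a neighbor in its community, and no community holds a noticeable share of the volume. Together they give modularity at least the reciprocal of the average degree, up to a small error. For $P(\alpha,\gamma)$ networks with $\gamma>2$, that reciprocal tends to $\zeta(\gamma)/\zeta(\gamma-1)$.

By Theorem 3, a better factor on this class requires restricting the choices of LDF, analyzing its post-optimization, or changing the algorithm. We have not treated the directed variant in [1], which uses an additional pruning phase.

## References

[1] T. N. Dinh and M. T. Thai, "Community detection in scale-free networks: Approximation algorithms for maximizing modularity," *IEEE Journal on Selected Areas in Communications*, vol. 31, no. 6, 2013.

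[2] M. E. J. Newman and M. Girvan, "Finding and evaluating community structure in networks," *Physical Review E*, vol. 69, 026113, 2004.

[3] U. Brandes, D. Delling, M. Gaertler, R. Görke, M. Hoefer, Z. Nikoloski and D. Wagner, "On modularity clustering," *IEEE Transactions on Knowledge and Data Engineering*, vol. 20, no. 2, 2008.

[4] T. N. Dinh, X. Li and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," arXiv:1602.01016.

[5] W. Aiello, F. Chung and L. Lu, "A random graph model for massive graphs," in *Proc. ACM STOC*, 2000.

[6] T. N. Dinh and M. T. Thai, "Finding community structure with performance guarantees in complex networks," arXiv:1108.4034.

[7] T. N. Dinh, N. P. Nguyen and M. T. Thai, "An adaptive approximation algorithm for community detection in dynamic scale-free networks," in *Proc. IEEE INFOCOM*, 2013.

[8] L. Ostroumova Prokhorenkova, P. Prałat and A. Raigorodskii, "Modularity of complex networks models," arXiv:1701.03141.

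[9] V. Agdur, N. Kamčev and F. Skerman, "Universal lower bound for community structure of sparse graphs," arXiv:2307.07271.

[10] V. Blondel, K. Jung, P. Kohli and D. Shah, "Partition-Merge: Distributed inference and modularity optimization," arXiv:1309.6129.
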